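\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,bbm,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bH}{\overline{H}}
\newcommand{\Fail}{\mathrm{Fail}}

\title{Minimax Optimal Adversarial Multivalid Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which threshold calibrated, group conditional coverage guarantees can be achieved against a smooth adversary. We first give a lightweight algorithm whose coverage error, on every group and threshold bucket that share $n$ rounds, is of order $\sqrt{(\log(|\cG|m)+\log\log n)/n}$ beyond an unavoidable smoothness term. Here $\cG$ is the collection of groups and $m$ is the number of buckets. The bound holds at all times, does not involve the horizon, and has optimal leading constants. We then identify the minimax probability of failure, within a factor of $10$, for \emph{every} collection of groups and \emph{every} decreasing, vanishing error rate. Finally, we characterize the infinite collections that admit a horizon-free guarantee, and give rates for them in terms of their dimension.
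\end{abstract}

\section{Introduction}
Suppose that examples $x_t\in\cX$ arrive one at a time, and that for each we must output a set of labels meant to contain the true label $y_t$. Given a conformal score $s_t$, we pick a threshold $q_t$ and output $\{y:s_t(x_t,y)\le q_t\}$. We want to cover a $1-\delta$ fraction of the labels, even when an adversary chooses the data. \emph{Multivalid} coverage asks for this on every \emph{cell}, meaning the rounds in which $x_t$ lies in a given group $G\in\cG$ and $q_t$ lies in a given one of $m$ buckets.

\citet{bastani} gave a practical algorithm, MVP, for this problem. Their main theorem says that after $T$ rounds against an adversary with smoothness parameter $\rho$, the coverage error on cells of size $n$ is, in expectation, of order
\begin{equation}\label{eq:old}
\Big(\sqrt{|\cG|m\log(|\cG|m)}+\rho T\Big)\sqrt{\frac{\log^{1+\epsilon}n}{n}} .
\end{equation}
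Later methods depend only logarithmically on the number of cells, but pay logarithmic factors in $T$ on every cell, however small \citep{noarov,hu,bharti}. We know of no matching lower bound. One might hope to obtain one by comparison with an oracle that knows the true quantiles, but an online learner can correct its past errors and so can beat that oracle. Indeed, without threshold calibration, error $O(1/n)$ is possible \citep{gibbs}. Our results settle what is achievable.

\paragraph{Horizon-Free Coverage with Optimal Constants:}
With probability $1-\beta$, at all times and on all cells, our algorithm has coverage error at most
\[
\frac\rho2+(1+\epsilon)\sqrt{\frac{2\sigma^2\ell}{n}}+\frac{\ell}{n},
\qquad \ell=\ln\frac{|\cG|m}{\beta}+(1+\epsilon)\ln(3+\ln n)+O_\epsilon(1),
\]
where $\sigma^2\le\delta(1-\delta)+\rho/2$ (Theorem~\ref{thm:main}). No algorithm can improve the term $\rho/2$. As $\epsilon\to0$, none can improve the coefficient of either logarithm under the square root (Corollary~\ref{cor:sharp}). The running time per round is logarithmic in $m$.

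\paragraph{A Characterization of All Achievable Rates:}
Fix any $\cG$ and any error rate $\alpha(n)\downarrow0$. Let $P$ be the largest probability with which a player, choosing points adaptively and tossing an independent coin at each, can make some group deviate by more than $\alpha$. We prove that the minimax probability of violating multivalidity at rate $\alpha$ is $\Theta(\min\{1,mP\})$, with absolute constants (Theorem~\ref{thm:minimax}). So once thresholds must be calibrated, the learner does essentially no better and no worse than independent coin tosses.

\paragraph{Infinitely Many Groups:}
A horizon-free guarantee exists if and only if $\cG$ has finite eluder dimension $D$ relative to the empty set. If $\cG$ has Littlestone dimension $d$, then $\log|\cG|$ can be replaced at time $t$ by $O(d\log(2+\min\{D/d,\,t/n\}))$, and this term is tight (Section~\ref{sec:infinite}).

\paragraph{A Better Bound for MVP Itself:}
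\citet{bastani} conjectured that the polynomial dependence on $|\cG|m$ in \eqref{eq:old} comes from their proof rather than their algorithm. We confirm this for MVP with a larger learning rate: the first factor becomes $O(\sqrt{\log(|\cG|m)})+\rho T$ (Theorem~\ref{thm:mvp}).

\paragraph{} Our results are theoretical, and we report no experiments. The learners of Sections~\ref{sec:minimax} and~\ref{sec:infinite} are not claimed to be efficient. Our lower bounds use an adaptive adversary and a long horizon.

\subsection{Additional Related Work}
Online multivalid prediction was introduced by \citet{gupta}. For mean prediction, \citet{noarov} bound the bias on an event of frequency $n$ by $n^{-1/2}$ times factors logarithmic in $T$ and in the number of events. \citet{hu} develop high probability bounds of this kind for elicitable properties, including quantiles of distributions with Lipschitz CDFs. They handle infinite classes through sequential Rademacher complexity, which scales with the size of a whole bucket rather than of a cell. \citet{ramalingam} derive multivalidity from swap regret under two-sided smoothness. The bound closest in form to ours is that of \citet{bharti}: for bounded scores they obtain group conditional error $\sqrt{2\delta(1-\delta)U/n}+U/n$ with $U=\ln|\cG|+\frac32\ln T+O(1)$. Their guarantee needs no smoothness, but it is not threshold calibrated. \citet{collina} prove lower bounds, tight up to logarithmic factors, for a different objective, $\ell_1$ mean multicalibration. Our lower bound shares with theirs the plan of forcing the learner to make a noisy prediction.

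Our upper bounds are instances of defensive forecasting, in which the learner keeps a nonnegative supermartingale from growing \citep{vts,vs}; see \citet{perdomo} for a survey, including the use of binary search. The randomization between adjacent buckets is that of MVP, which follows \citet{fosterhart} and \citet{gupta}. Mixing exponential supermartingales to get iterated logarithm bounds is classical \citep[see][]{howard}, as is turning the probability of an event into a martingale \citep{ville}. Section~\ref{sec:infinite} builds on the experts of \citet{bendavid} and on the chaining over random covers by which \citet{alon} proved a uniform $O(\sqrt{dT})$ deviation bound (see \citet{ashkezari} for a multiclass regret analogue). Our version of that bound scales with the size of each group and can dispense with $T$.

\section{Preliminaries}
\subsection{Notation}
Let $\cG\subseteq2^{\cX}$ be a collection of groups, not all empty, and let $\cG(x)=\{G\in\cG:x\in G\}$. When $\cG$ is infinite we take $\cX$ to be countable, only to avoid questions of measurability. The buckets are $B(i)=[\frac{i-1}m,\frac im)$ for $1\le i<m$ and $B(m)=[\frac{m-1}m,1]$. We write $p=1-\delta$ for the coverage target and $\oplus$ for concatenation. We often use Ville's inequality: a nonnegative supermartingale with constant initial value satisfies $\Pr[\exists t:W_t\ge c]\le W_0/c$.

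\subsection{Online Uncertainty Quantification}
We work in the model of \citet{bastani}, writing $s_t$ for the score of the true label. In each round $t=1,2,\ldots$:
\begin{enumerate}
\item Knowing the transcript $\pi_{1:t-1}$ of earlier rounds, the adversary picks a distribution for $(x_t,s_t)\in\cX\times[0,1]$. The learner sees $x_t$.
\item The learner picks a threshold $q_t\in[0,1]$, possibly at random.
\item The learner sees $s_t$. The coverage indicator of the round is $z_t=\ind[s_t\le q_t]$.
\end{enumerate}
At time $t$, the cell $(G,i)$ consists of the rounds $\tau\le t$ with $x_\tau\in G$ and $q_\tau\in B(i)$. Its size is $n_t^{G,i}$, and the average of $z_\tau$ over it is $\bH_t^{G,i}$. Statements about coverage refer only to nonempty cells.

\section{Our Algorithm and Analysis}\label{sec:alg}
Calibrated coverage is impossible if scores may have large atoms. We make the same assumption as \citet{bastani}.

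\begin{definition}
An adversary is $(\rho,rm)$-\emph{smooth} if in every round, conditionally on $\pi_{1:t-1}$ and $x_t$, the score $s_t$ falls in any given closed interval of length $\frac1{rm}$ with probability at most $\rho$.
\end{definition}

Throughout, $r\ge1$ and $\rho/2<\min\{\delta,1-\delta\}$. We set
\[
p_\pm=p\pm\rho/2\in(0,1),\qquad \sigma^2=\max\{p_+(1-p_+),\,p_-(1-p_-)\}.
\]
A \emph{history} is a finite sequence $\omega$ of pairs $(x,z)\in\cX\times\{0,1\}$. The history $\omega_t^i$ of bucket $i$ lists the pairs $(x_\tau,z_\tau)$ with $\tau\le t$ and $q_\tau\in B(i)$.

\begin{definition}
A \emph{potential} is a function $\Phi$ from histories to $[0,\infty)$ such that for all $\omega$, $x$ and $u\in[p_-,p_+]$,
\[
u\,\Phi(\omega\oplus(x,1))+(1-u)\,\Phi(\omega\oplus(x,0))\le\Phi(\omega).
\]
\end{definition}

Our algorithm, the Anytime MultiValid Predictor (AMVP), can be run with any potential.

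\begin{algorithm}[H]
\For{$t=1,2,\ldots$}{
Observe $x_t$. Write $C^i=\Phi(\omega^i_{t-1}\oplus(x_t,1))-\Phi(\omega^i_{t-1}\oplus(x_t,0))$, computed when needed\;
\uIf{$C^1\ge0$}{Output $q_t=0$\;}
\uElseIf{$C^m\le0$}{Output $q_t=1$\;}
\Else{
Find $i$ with $C^i<0\le C^{i+1}$ by binary search, and let $\nu=C^{i+1}/(C^{i+1}-C^i)$\;
Output $q_t=\frac im-\frac1{rm}$ with probability $\nu$, and $q_t=\frac im$ otherwise\;}
}
\caption{AMVP$(\Phi,m,r)$}
\end{algorithm}

For finite $\cG$ we use the following potential. Fix $\epsilon\in(0,1]$. Let $\phi(\lambda)=e^\lambda-1-\lambda$, and for $k\ge0$ let $\lambda_k=(1+\epsilon)^{-k}$ and $w_k=(k+1)^{-\epsilon}-(k+2)^{-\epsilon}$. If $b_1,\ldots,b_n$ are the bits of $\omega$ at points of $G$, put
\begin{gather*}
M^{\pm}_{G,k}(\omega)=\exp\Big(\sum_{1/\lambda_k<j\le n}\big[\pm\lambda_k(b_j-p_\pm)-\sigma^2\phi(\lambda_k)\big]\Big),\\
\Phi_\epsilon=\sum_{G\in\cG}\sum_{k\ge0}w_k\big(M^+_{G,k}+M^-_{G,k}\big).
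\end{gather*}
Only terms with $G\in\cG(x_t)$ and $1/\lambda_k<t$ can change in round $t$. The round therefore takes $O(1+|\cG(x_t)|\epsilon^{-1}\log(2m)\log(2t))$ arithmetic operations.

\begin{theorem}\label{thm:main}
Let $\cG$ be finite, and run AMVP with $\Phi_\epsilon$ against a $(\rho,rm)$-smooth adversary. For every $\beta\in(0,1)$, with probability at least $1-\beta$, the following holds for all $t$, $G$ and $i$, with $n=n_t^{G,i}$:
\[
\big|\bH_t^{G,i}-(1-\delta)\big|\le\frac\rho2+(1+\epsilon)\sqrt{\frac{2\sigma^2\ell(n)}n}+\frac{\ell(n)}n,
\qquad
\ell(n)=\ln\frac{6|\cG|m}{\epsilon^3\beta}+(1+\epsilon)\ln(3+\ln n).
\]
\end{theorem}

\begin{remark}\label{rem:compare}
Let $V_t^{G,i}=n_t^{G,i}(\bH_t^{G,i}-p)$, with value $0$ on empty cells. Let $f(n)=\sqrt{(n+1)\log_2^{1+\epsilon}(n+2)}$ and $K_\epsilon=\sum_{n\ge0}f(n)^{-2}$. The theorem of \citet{bastani} bounds
\[
c_{\exp}=\E\Big[\max_{G,i}|V_T^{G,i}|/f(n_T^{G,i})\Big]
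\]
by $\sqrt{4K_\epsilon|\cG|m\ln(|\cG|m)}+\rho T$. Since $|V|\le n$, Theorem~\ref{thm:main} gives $|V|\le\rho n/2+3\sqrt{n\ell(n)}$. AMVP does not depend on $\beta$, so integrating the tail gives $c_{\exp}\le O_\epsilon(\sqrt{\ln(2|\cG|m)})+\rho\sqrt T/2$.
\end{remark}

The improved dependence on $|\cG|m$ is also available without changing the update rule of MVP.

\begin{theorem}\label{thm:mvp}
Against a $(\rho,rm)$-smooth adversary, MVP with learning rate $\eta=\sqrt{\ln(4K_\epsilon|\cG|m)}$ has $c_{\exp}\le10\sqrt{\ln(4K_\epsilon|\cG|m)}+\rho T$.
\end{theorem}

\subsection{Analysis}
We state the two steps here and prove them in Appendix~\ref{app:alg}. Let $W_t=\sum_i\Phi(\omega_t^i)$. The first step shows that the adversary cannot make $W_t$ grow in expectation.

\begin{lemma}\label{lem:hedge}
Run AMVP with any potential. Let $F$ be the conditional CDF of $s_t$. Suppose that $F(0)\le p_+$ and that, for some $\rho'\ge\rho$, we have $F(\frac im)-F(\frac im-\frac1{rm})\le\rho'$ for all $1\le i<m$. Then
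\[
\E[W_t\mid\pi_{1:t-1},x_t]\le(1+\rho'-\rho)W_{t-1}.
\]
In particular, $W_t$ is a supermartingale against every $(\rho,rm)$-smooth adversary.
\end{lemma}

The second step converts a bound on $W_t$ into coverage.

\begin{lemma}\label{lem:mixture}
$\Phi_\epsilon$ is a potential, and for it $W_0=2|\cG|m$. If $W_t\le2|\cG|m/\beta$, then the inequality of Theorem~\ref{thm:main} holds on every cell at time $t$.
\end{lemma}

Theorem~\ref{thm:main} follows from these lemmas and Ville's inequality.

\begin{remark}\label{rem:density}
If the conditional score densities are bounded by some unknown $L$, there is no need for a smoothness term. Run AMVP with $\rho=0$, using $rt^2$ in place of $r$ in round $t$. By Lemma~\ref{lem:hedge}, $W_t\prod_{\tau>t}(1+\frac{L}{rm\tau^2})$ is a supermartingale. All our guarantees for AMVP then hold with $\rho=0$, and with failure probabilities multiplied by at most $e^{2L/(rm)}$.
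\end{remark}

\section{Minimax Rates}\label{sec:minimax}
An \emph{error rate} is a nonincreasing function $\alpha:\bN\to[0,\infty)$ with $\alpha(n)\to0$. A \emph{violation} occurs at time $t$ if some cell has $|\bH_t^{G,i}-p|>\rho/2+\alpha(n_t^{G,i})$. Define
\[
\Fail(\alpha)=\inf_{\text{learner}}\ \sup_{(\rho,rm)\text{-smooth adversary}}\Pr[\text{a violation occurs at some time}].
\]
We compare this quantity with the value of a game that has no learner, scores or thresholds.

\begin{definition}[Coin game]
Fix a sign $\pm$. A player adaptively chooses points $x_1,\ldots,x_K$, and after each choice sees a fresh $\mathrm{Bernoulli}(p_\pm)$ bit. The resulting history \emph{wins} if, in some prefix of it, some group contains $n\ge1$ of the points and the average $\bar z$ of their bits satisfies $\pm(\bar z-p_\pm)>\alpha(n)$. Let $P(\alpha)$ be the supremum of the probability of winning over both signs, all $K$ and all strategies.
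\end{definition}

\begin{theorem}\label{thm:minimax}
Let $m\ge3$, $\rho>0$ and $r\ge2/\rho$. For every collection $\cG$ and every error rate $\alpha$,
\[
\tfrac15\min\{1,mP(\alpha)\}\le1-(1-P(\alpha))^{\lfloor(m-1)/2\rfloor}\le\Fail(\alpha)\le\min\{1,2mP(\alpha)\}.
\]
The same holds with $\rho=0$ for the class of adversaries whose conditional densities are at most $L$, for any $L\ge2m$.

If $\cX\notin\cG$, then for every $\zeta>0$ and all sufficiently large $T$, the lower bound minus $\zeta$ applies to the probability of a violation at the single time $T$, even if the learner knows $T$.
\end{theorem}

To read off explicit rates we use the following parameter. It is the combinatorial eluder dimension \citep{russo,li}, with the empty set as the reference concept.

\begin{definition}
Let $D$ be the supremum of the lengths of sequences $(x_1,G_1),(x_2,G_2),\ldots$ in $\cX\times\cG$ such that $x_k\in G_k$ for all $k$, and $x_l\notin G_k$ for all $l<k$.
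\end{definition}

Always $D\le|\cG|$, with equality if, for example, the groups are nonempty and either disjoint or nested. Let $\kappa(\alpha)=\max_\pm\Pr[\exists n:\pm(\bar z_n-p_\pm)>\alpha(n)]$, where $\bar z_n$ is the running average of a single i.i.d.\ $\mathrm{Bernoulli}(p_\pm)$ sequence.

\begin{corollary}\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:minimax}, if $D=\infty$ then $\Fail(\alpha)=1$ for every error rate. Otherwise,
\[
\tfrac15\min\{1,Dm\,\kappa(\alpha)\}\le\Fail(\alpha)\le2|\cG|m\,\kappa(\alpha).
\]
Consequently, for fixed $\delta$ and $\rho$, error rates with $\Fail(\alpha)\le\beta<1/5$ satisfy:
\begin{enumerate}
\item $\limsup_{n\to\infty}\alpha(n)\big/\sqrt{2\sigma^2\ln\ln n/n}\ge1$;
\item $\alpha(n)\ge(1-o(1))\sqrt{2\sigma^2\ln(Dm/\beta)/n}$ as $\ln(Dm/\beta)\to\infty$ with $\ln(Dm/\beta)=o(n)$.
\end{enumerate}
\end{corollary}

These are lower bounds on the error in excess of $\rho/2$, so that term is necessary as well.

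\subsection{Analysis}
Proofs are in Appendix~\ref{app:minimax}. For the upper bound, we run AMVP on the value function of the coin game.

\begin{lemma}\label{lem:value}
For every function $\alpha$ there is a potential with which AMVP incurs a violation with probability at most $2mP(\alpha)$ against every $(\rho,rm)$-smooth adversary. This remains true if $\alpha$ has a second argument, equal to the length of the prefix in the coin game and to the length of $\omega_t^i$ in the definition of a violation.
\end{lemma}

For the lower bound, the adversary plays the coin game once inside each of $\lfloor(m-1)/2\rfloor$ buckets. The learner has three possible defenses. It can steer coverage by moving its threshold within the target bucket, it can send a point to another bucket after seeing it, and it can fill a bucket with favorable outcomes before that bucket is attacked. The three properties below answer these in turn.

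\begin{lemma}\label{lem:trap}
Under the hypotheses of Theorem~\ref{thm:minimax}, fix a sign, a bucket $2\le j\le m-1$ and a sufficiently small $\gamma>0$. There is an admissible score distribution $Q_j$ whose CDF $F$ satisfies:
\begin{enumerate}
\item[(a)] $|F-p_\pm|\le\gamma$ on $B(j)$;
\item[(b)] $F\le p_--\gamma$ on the buckets below $j$, and $F\ge p_++\gamma$ on the buckets above $j$;
\item[(c)] $F=0$ on the buckets below $j-1$, and $F=1$ on the buckets above $j+1$.
\end{enumerate}
\end{lemma}

By (b), repeating a point eventually forces it into the target bucket.

\begin{lemma}\label{lem:wait}
For every $t_0$ there is $\tau=\tau(t_0,\gamma,\alpha,m)$ with the following property. After any transcript of length at most $t_0$, let the adversary present one point $x\in\bigcup\cG$ for $\tau$ rounds, with scores drawn from $Q_j$. For every learner, the probability that these rounds contain neither a use of bucket $j$ nor a violation is at most $\gamma$.
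\end{lemma}

Finally, by (c), if the adversary attacks alternate buckets in the right order, then anything the learner puts into a bucket ahead of time only helps the adversary.

\section{Infinite Collections of Groups}\label{sec:infinite}
The Littlestone dimension of $\cG$ is the largest depth of a complete binary tree of points in which every root-to-leaf pattern of memberships is realized by a group \citep{littlestone}. It is at most $\log_2|\cG|$. It is also at most $D$, as one sees by following the path of non-memberships.

\begin{theorem}\label{thm:dim}
Let $\cG$ have Littlestone dimension at most $d$, where $d\ge1$, and allow $D=\infty$. For every $\beta\in(0,1)$ there is a potential with which AMVP has the following guarantee against every $(\rho,rm)$-smooth adversary. With probability at least $1-\beta$, for all $t$, $G$ and $i$, with $n=n_t^{G,i}$,
\[
\big|\bH_t^{G,i}-(1-\delta)\big|\le\frac\rho2+16\sqrt{\frac\Lambda n},
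\]
where $\Lambda=4d\ln(6R)+\ln(4m/\beta)+4\ln(2+\log_2n)$ and $R=\min\{1+D/d,\ t/n\}$.
\end{theorem}

When $D<\infty$, this gives a bound free of $t$. Together with Corollary~\ref{cor:sharp}, it yields a dichotomy.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:minimax}, for every $\beta\in(0,1)$, some error rate has $\Fail(\alpha)\le\beta$ if and only if $D<\infty$.
\end{corollary}

\begin{remark}
The term $d\ln R$ is tight. Take $d$ blocks of $k\ge2$ points, and let the groups be the sets with at most one point in each block. The Littlestone dimension is $d$, and $D=kd$. In the coin game, present each point $n/d$ times, so that $t=kn$ and $R=k$. Use the sign whose coin has variance $\sigma^2$, and consider the group formed by the best point of each block. As $n\to\infty$, its deviation times $\sqrt n/\sigma$ converges in law to $d^{-1/2}\sum_{b\le d}\max_{j\le k}g_{bj}$, where the $g_{bj}$ are independent standard Gaussians. This limit has mean $\Omega(\sqrt{d\ln k})$ and variance at most $1$. By Cantelli's inequality there is an absolute $c>0$ such that, for each large multiple $n$ of $d$, $\alpha(n)\le c\sigma\sqrt{d\ln k/n}$ implies $P(\alpha)\ge c$.
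\end{remark}

\subsection{Analysis}
By Lemma~\ref{lem:value}, it suffices to study the coin game. We approximate each group by an online predictor that learns from a random subsample of the rounds. The predictor is described by the times of its mistakes, measured on a clock that stops whenever the current point is already known to lie outside the group. This clock is what removes the horizon.

\begin{lemma}\label{lem:experts}
For $S\subseteq\bN$ and finite $A\subseteq\bN$ there are bits $e^{S,A}_\tau$, depending only on $S$, $A$ and $x_1,\ldots,x_\tau$, with the following property. For every $x_1,\ldots,x_t$ and every $G\in\cG$ containing $n$ of these points, there is a map $S\mapsto A(S)$ with $|A(S)|\le d$ such that $e_\tau^{S,A(S)}=\ind[x_\tau\in G]$ for all $\tau\le t$ in $S$. Moreover, if $S$ contains each integer independently with probability $\theta$, then, with $\max\emptyset=0$,
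\[
\E\sum_{\tau\le t}\big|e^{S,A(S)}_\tau-\ind[x_\tau\in G]\big|\le\frac d\theta,
\qquad
\E\max A(S)\le\min\{\theta n+D,\ \theta t\}.
\]
\end{lemma}

Chaining over $\theta=1,\frac12,\frac14,\ldots$, down to about $d/n$, gives Theorem~\ref{thm:dim}. The details are in Appendix~\ref{app:infinite}.

\appendix
\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
If the learner plays $q\in B(i)$, only the $i$th term of $W$ changes. Its expected change is an affine function of $F(q)$ with slope $C^i$. By the definition of a potential, this function is nonpositive at $p_-$ and at $p_+$. So the expected change is at most $C^i(F(q)-p_\pm)$, for either sign.

In the first case of the algorithm, the change is at most $C^1(F(0)-p_+)\le0$. In the second, it is at most $C^m(1-p_-)\le0$. In the third, let $q^-=\frac im-\frac1{rm}\in B(i)$, $q^+=\frac im\in B(i+1)$, and $c=-\nu C^i=(1-\nu)C^{i+1}\ge0$. The expected change is at most
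\[
-c\,(F(q^-)-p_-)+c\,(F(q^+)-p_+)=c\,(F(q^+)-F(q^-)-\rho)\le c\,(\rho'-\rho).
\]
The potential inequality at $u=p$, together with $\Phi\ge0$, gives $-C^i\le W_{t-1}/(1-p)$ and $C^{i+1}\le W_{t-1}/p$. Either $\nu\le1-p$ or $1-\nu\le p$, so $c\le W_{t-1}$.

For a $(\rho,rm)$-smooth adversary, $F(0)\le\rho<p_+$ and we may take $\rho'=\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Let $b\sim\mathrm{Bernoulli}(u)$ and $\lambda>0$. The expectation $\E e^{\lambda(b-p_+)}$ is increasing in $u$. At $u=p_+$ it is at most $e^{\sigma^2\phi(\lambda)}$, because $e^{\lambda y}\le1+\lambda y+y^2\phi(\lambda)$ for $|y|\le1$. So $M^+_{G,k}$ is a potential, and by symmetry so is $M^-_{G,k}$. Since $\sum_kw_k=1$, it follows that $\Phi_\epsilon$ is a potential with $W_0=2|\cG|m$.

Fix a cell $(G,i)$ of size $n$. Let $\ell=\ell(n)$ and $Y=n(\bH_t^{G,i}-p_+)$; under-coverage is symmetric. The exponent of $M^+_{G,k}$ omits at most $1/\lambda_k$ terms, each at most $\lambda_k$. Hence, for every $k$,
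\[
\lambda_kY-n\sigma^2\phi(\lambda_k)\le1+\ln M^+_{G,k}(\omega_t^i)\le\ln\frac{6|\cG|m}{\beta w_k}.
\]
Let $\lambda^*=\min\{1,\sqrt{2\ell/(n\sigma^2)}\}\ge n^{-1/2}$, and take the least $k$ with $\lambda_k\le\lambda^*$. As $\ln(1+\epsilon)\ge\epsilon/2$, we have $k+2\le(3+\ln n)/\epsilon$. Thus
\[
w_k\ge\epsilon(k+2)^{-1-\epsilon}\ge\epsilon^3(3+\ln n)^{-1-\epsilon},
\]
and so $\lambda_kY-n\sigma^2\phi(\lambda_k)\le\ell$. Since $\phi(\lambda)\le\lambda^2/2+\lambda^3/4$ on $[0,1]$,
\[
Y\le\frac{\ell}{\lambda_k}+n\sigma^2\Big(\frac{\lambda_k}2+\frac{\lambda_k^2}4\Big).
\]
If $\lambda^*<1$, then $\lambda^*/(1+\epsilon)<\lambda_k\le\lambda^*$, which gives $Y\le(1+\epsilon/2)\sqrt{2n\sigma^2\ell}+\ell/2$. If $\lambda^*=1$, then $\lambda_k=1$ and $n\sigma^2\le2\ell$, which gives $Y\le\ell+\frac34\sqrt{2n\sigma^2\ell}$. Dividing by $n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mvp}]
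In round $t$, MVP computes
\[
C^i=\sum_{G\in\cG(x_t)}\frac{2\sinh\big(\eta V_{t-1}^{G,i}/f(n_{t-1}^{G,i})\big)}{f(n_{t-1}^{G,i})}.
\]
It plays $0$ if all $C^i$ are positive, and $1$ if all are negative. Otherwise, for some $i$, it plays $\frac im-\frac1{rm}$ and $\frac im$ with probabilities $\nu$ and $1-\nu$, where $\nu C^i+(1-\nu)C^{i+1}=0$.

The idea is that the growth of $f$ absorbs the second-order term whenever the error of a cell is large. Note that $\eta\ge1$ and $f(n)^2\ge n+1$. Let $|V|\le n$ and $|v|\le1$, and put $a=\eta/f(n)$, $y_0=aV$ and $y=a(V+v)$. We claim that
\begin{equation}\label{eq:cosh}
\cosh\Big(\frac{f(n)}{f(n+1)}\,y\Big)\le\cosh y_0+av\sinh y_0+a^2e^{8\eta^2}.
\end{equation}

\emph{Case $a>1/2$.} Here $|y_0|,|y|\le\eta f(n)<2\eta^2$. So the left side exceeds the first two terms on the right by at most $(1+a)e^{2\eta^2}\le6a^2e^{2\eta^2}\le a^2e^{8\eta^2}$.

\emph{Case $a\le1/2$.} Between $y_0$ and $y$, the function $\cosh$ is at most $e^{a}\cosh y\le2\cosh y$. By Taylor's theorem,
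\[
\cosh y_0+av\sinh y_0\ge(1-a^2)\cosh y.
\]
This proves \eqref{eq:cosh} when $|y|\le8\eta^2$. Suppose that $|y|>8\eta^2$, and let $s=1/(4f(n)^2)=a^2/(4\eta^2)\le1/4$. Then $f(n)/f(n+1)\le\sqrt{(n+1)/(n+2)}\le1-s$, and
\[
\ln\cosh y-\ln\cosh((1-s)y)\ge s|y|\tanh6\ge\tfrac43a^2\ge-\ln(1-a^2).
\]
So the left side of \eqref{eq:cosh} is at most $(1-a^2)\cosh y$, and the claim follows.

Now define
\[
U_t=\sum_{G,i}\Big[\cosh\Big(\frac{\eta V_t^{G,i}}{f(n_t^{G,i})}\Big)+e^{9\eta^2}\sum_{k\ge n_t^{G,i}}f(k)^{-2}\Big].
\]
Let $i_t$ be the bucket of $q_t$. By \eqref{eq:cosh} and $\eta^2\le e^{\eta^2}$, we have $U_t-U_{t-1}\le\frac\eta2(z_t-p)C^{i_t}$. The conditional expectation of $(z_t-p)C^{i_t}$ is at most $\rho C^1$ in the first case of MVP, and is negative in the second. In the third it equals $(1-\nu)C^{i+1}(F(\frac im)-F(\frac im-\frac1{rm}))\le\rho|C^{i+1}|$. Every $|C^i|$ is at most $2U_{t-1}$, so
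\[
\E U_T\le(1+\eta\rho)^TU_0\le2K_\epsilon|\cG|m\,e^{9\eta^2+\eta\rho T}.
\]
By Jensen's inequality, $c_{\exp}\le\eta^{-1}\ln(2\E U_T)\le10\eta+\rho T$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:minimax}}\label{app:minimax}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Let $h^\pm(\omega)$ be the supremum of the probability of winning the coin game with sign $\pm$, starting from the history $\omega$. The player may present $x$ and then continue nearly optimally, so
\[
p_\pm h^\pm(\omega\oplus(x,1))+(1-p_\pm)h^\pm(\omega\oplus(x,0))\le h^\pm(\omega).
\]
For the sign $+$, every continuation that wins after $\omega\oplus(x,0)$ also wins after $\omega\oplus(x,1)$. Hence $h^+(\omega\oplus(x,1))\ge h^+(\omega\oplus(x,0))$, and the inequality for $h^+$ persists when $p_+$ is replaced by any $u\le p_+$. Symmetrically, the inequality for $h^-$ holds for all $u\ge p_-$.

Thus $\Phi=h^++h^-$ is a potential, with $W_0\le2mP(\alpha)$. At a violation, some $\omega_t^i$ wins for one of the signs, so $W_t\ge1$. Lemma~\ref{lem:hedge} and Ville's inequality give the claim.
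\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Write $B(j)=[a,b)$ and let $\gamma<\min\{p_-,1-p_+\}$. Spread mass $p_--\gamma$ uniformly on $[a-\frac1m,a-\frac1{2m}]$, and mass $1-p_+-\gamma$ uniformly on $[b+\frac1{2m},b+\frac1m]$. It remains to place mass $\rho+2\gamma$.

If $\rho=0$, spread it uniformly on $[a,b]$. The density is then at most $2m$.

If $\rho>0$, take $\gamma\le\rho/2$. For the sign $+$, put an atom of mass $\rho$ at $a$ and one of mass $2\gamma$ at $b$, so that $F=p_+-\gamma$ on $B(j)$. For the sign $-$, exchange the two masses, so that $F=p_-+\gamma$ on $B(j)$. Since $r\ge2/\rho>2$, a closed interval of length $\frac1{rm}$ meets at most one of the four pieces. Its mass is therefore at most $\max\{\rho,2/r\}=\rho$.

In each case, (a), (b) and (c) hold by construction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wait}]
Choose $N$ with $\alpha(N)<\gamma/4$, $t_0/N\le\gamma/4$ and $me^{-\gamma^2N/2}\le\gamma$. Let $\tau=mN$.

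Each use of a bucket $i>j$ covers with conditional probability at least $p_++\gamma$. Apply the Azuma--Hoeffding inequality along the successive uses of $i$ in these rounds. The probability that $i$ is used $N$ times, and that these $N$ uses have coverage below $p_++\gamma/2$, is at most $e^{-\gamma^2N/2}$. The same holds for $i<j$ and coverage above $p_--\gamma/2$. With probability at least $1-\gamma$, none of these events occurs.

In that case, if bucket $j$ is never used, some bucket $i\ne j$ is used $N$ times. Take any $G\ni x$, and consider the cell $(G,i)$ at the $N$th use. The at most $t_0$ earlier rounds in this cell move its average by at most $t_0/N\le\gamma/4$. So its coverage error is at least $\rho/2+\gamma/4>\rho/2+\alpha(N)$. Its size is at least $N$, so this is a violation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound is Lemma~\ref{lem:value}. For bounded densities, combine it with Remark~\ref{rem:density} and let $r\to\infty$. Let $J=\lfloor(m-1)/2\rfloor\ge m/4$. The leftmost inequality follows from $1-e^{-y/4}\ge\frac15\min\{1,y\}$ for $y\ge0$.

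For the remaining inequality, fix a deterministic $K$-step strategy that wins the coin game with probability $P'$. We may assume that it presents only points of $\bigcup\cG$. Any other step has no effect on winning, so it can be replaced by the better of its two continuations, padded at the end. Suppose first that the sign is $+$.

\paragraph{The adversary.}
It runs phases $j=2,4,\ldots,2J$ in increasing order, drawing scores from $Q_j$ in phase $j$. Each phase runs the strategy afresh for $K$ steps. In a step, the adversary presents the point prescribed by the strategy until the learner uses bucket $j$. The coverage indicator of that round is the \emph{bit} of the step, and is passed to the strategy.

Each step has the time limit given by Lemma~\ref{lem:wait}, with $t_0$ the sum of the earlier limits. If a limit expires, the adversary abandons its plan. For the analysis, we then define all missing bits by independent $\mathrm{Bernoulli}(p_+)$ draws. The sum $T_0$ of the $JK$ limits does not depend on the learner.

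\paragraph{Some phase is likely to win.}
The threshold and the score of a round are conditionally independent. So by (a), each of the $JK$ bits has conditional mean within $\gamma$ of $p_+$, given the earlier bits. Their joint law is therefore within total variation distance $JK\gamma$ of the i.i.d.\ law. By Lemma~\ref{lem:wait}, the probability that a limit expires with no violation having occurred is at most $JK\gamma$. Hence, with probability at least
\[
1-(1-P')^J-2JK\gamma,
\]
either a violation occurs by time $T_0$, or all phases are completed and some phase $j$ wins.

\paragraph{A winning phase causes a violation.}
At some moment in such a phase there is a group $G$ for which the phase has added $n$ rounds to the cell $(G,j)$, of which $k$ are covered, with $k/n>p_++\alpha(n)$. The cell may also contain $n_0$ rounds from earlier phases. Those phases targeted buckets at most $j-2$, so by (c) all $n_0$ rounds were covered. The coverage of the cell is therefore
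\[
\frac{k+n_0}{n+n_0}\ge\frac kn>p_++\alpha(n)\ge p_++\alpha(n+n_0),
\]
which is a violation.

For the sign $-$, run the phases in decreasing order. Then none of the $n_0$ earlier rounds is covered, and the argument is symmetric. Letting $\gamma\to0$ and $P'\to P(\alpha)$ proves the lower bound.

Finally, suppose that $\cX\notin\cG$. Once a cell $(G,i)$ is in violation, let the adversary present only points outside $G$. The cell never changes again, so the violation is present at every time $T\ge T_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Write $\kappa=\kappa(\alpha)$, which is positive because $\alpha(n)\to0$. In the coin game, the bits received by any one group form an initial segment of an i.i.d.\ sequence. Hence $P(\alpha)\le|\cG|\kappa$.

Conversely, take a sequence $(x_k,G_k)_{k\le D'}$ as in the definition of $D$. Present $x_1$ for $N$ steps, then $x_2$ for $N$ steps, and so on. The group $G_k$ receives all bits of the $k$th block and none before it, and the blocks are independent. Letting $N\to\infty$ gives $1-P(\alpha)\le(1-\kappa)^{D'}$. By Theorem~\ref{thm:minimax}, $\Fail(\alpha)\ge1-e^{-D'm\kappa/4}$. This proves the claim for $D=\infty$ and the displayed bounds.

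If $\Fail(\alpha)\le\beta<1/5$, then $\kappa\le5\beta/(Dm)<1$. Use the sign whose coin has variance $\sigma^2$. The first consequence follows from the law of the iterated logarithm. The second follows from the moderate deviation estimate
\[
\ln\Pr\big[\pm(\bar z_n-p_\pm)>y\sigma/\sqrt n\big]=-(1+o(1))\,y^2/2,
\]
which holds as $y\to\infty$ with $y=o(\sqrt n)$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:infinite}}\label{app:infinite}

\begin{proof}[Proof of Lemma~\ref{lem:experts}]
For $\cV\subseteq\cG$, the \emph{standard label} of $x$ is the $y\in\{0,1\}$ that maximizes the Littlestone dimension of $\{G'\in\cV:\ind[x\in G']=y\}$. The empty collection has dimension $-1$, and ties go to $0$. Restricting a nonempty $\cV$ to the other label strictly lowers its dimension \citep{littlestone}.

The predictor starts with $\cV=\cG$ and a clock at $0$. At position $\tau$, let $y$ be the standard label of $x_\tau$. If $\tau\in S$ and $x_\tau\in\bigcup\cV$, the predictor advances the clock, flips $y$ if the new clock value lies in $A$, and restricts $\cV$ to the groups that give $x_\tau$ the label $y$. In all cases it then outputs $e_\tau^{S,A}=y$.

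Given $G$, run this procedure up to position $t$, flipping at an advance of the clock exactly when the standard label differs from $\ind[x_\tau\in G]$. Let $A(S)$ be the set of clock values at these flips. Then $G\in\cV$ throughout, and each flip lowers the dimension of $\cV$, so $|A(S)|\le d$. If $x_\tau\notin\bigcup\cV$, the standard label is $0$ and is correct. So the output is correct on $S$, and the standard label is wrong at no more than $d$ positions of $S$.

Whether the standard label is wrong at $\tau$ depends only on $S\cap\{1,\ldots,\tau-1\}$, and so is independent of the event $\tau\in S$. Therefore $\theta\sum_{\tau\le t}\Pr[\text{the standard label is wrong at }\tau]\le d$. The output is wrong only where the standard label is, which gives the first bound.

For the second, consider the positions at which the clock advances and $x_\tau\notin G$. At each of them, some group in $\cV$ contains $x_\tau$ and excludes the points of all earlier such positions. So there are at most $D$ of them. The expected number of advances with $x_\tau\in G$ is at most $\theta n$. Finally, the expected total number of advances is at most $\theta t$.
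\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
We apply Lemma~\ref{lem:value} with $\alpha(n,t)=16\sqrt{\Lambda/n}$. This is nondecreasing in $t$, and $\omega_t^i$ has length at most $t$, so it suffices to prove $P(\alpha)\le\beta/(2m)$. Fix a sign and a strategy in the coin game. Let $\xi_\tau=\pm(z_\tau-p_\pm)$, where $z_\tau$ is the $\tau$th bit.

\paragraph{One supermartingale.}
For $A=\{a_1<\cdots<a_h\}$, let $g_j=a_j-a_{j-1}$ with $a_0=0$, and put
\[
\mu(A)=2^{-h-1}\prod_{j\le h}\frac1{g_j(g_j+1)}.
\]
This is a probability distribution on the finite subsets of $\bN$. By concavity of the logarithm,
\begin{equation}\label{eq:prior}
\ln\frac1{\mu(A)}\le2d\ln\Big(2+\frac{2\max A}{d}\Big)\qquad\text{whenever }|A|\le d.
\end{equation}
Let $S_0,S_1,\ldots$ be random sets, independent of the game, where $S_k$ contains each integer independently with probability $2^{-k}$. For integers $k,l\ge0$, a bit $b$ and finite sets $A,A'$, let $\Delta=e^{S_k,A}-b\,e^{S_{k+1},A'}$ and $\lambda=2^{-l}$. Each $\Delta_\tau\in\{-1,0,1\}$ is determined before $z_\tau$ is drawn. By Hoeffding's lemma,
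\[
\exp\sum_{\tau\le t}\big(\lambda\Delta_\tau\xi_\tau-\lambda^2|\Delta_\tau|/8\big)
\]
is a supermartingale for every value of the sets $S_k$.

Sum these processes with the weights $\mu(A)\mu(A')/(2(k+2)^2(l+2)^2)$, and take the expectation over the sets $S_k$. The result is a nonnegative supermartingale $M_t$ with $M_0\le1$. Except with probability $\beta/(2m)$, we have $M_t\le2m/\beta$ for all $t$. Fix such an outcome of the game. From now on, expectations are over the sets $S_k$ only.

\paragraph{Chaining.}
Fix $t$ and a group $G$ containing $n\ge1$ of the first $t$ points. We must show that $\sum_{\tau\le t}\ind[x_\tau\in G]\xi_\tau\le16\sqrt{n\Lambda}$. This is trivial if $n<d$, so assume $n\ge d$. Let $K=\lfloor\log_2(n/d)\rfloor$ and $n_k=d2^k$, so that $n_K\le n<2n_K$.

Let $A_k=A(S_k)$ and $e^k=e^{S_k,A_k}$ be given by Lemma~\ref{lem:experts}, and regard $e^k$ as a vector of length $t$. Put $\Delta^k=e^k-e^{k+1}$ for $k<K$, and $\Delta^K=e^K$. Since $S_0=\bN$, the sum $\sum_{k\le K}\Delta^k=e^0$ is the indicator vector of $G$. The lemma gives $\E\|\Delta^k\|_1\le n_k+n_{k+1}=3n_k$ for $k<K$, and $\E\|\Delta^K\|_1\le n+n_K\le3n_K$.

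For $k\le K$ we have $n2^{-k}\ge d$. So both $\E\max A_k$ and $\E\max A_{k+1}$ are at most
\[
\min\{n2^{-k}+D,\ t2^{-k}\}\le Rn2^{-k}\le2dR\,2^{K-k}.
\]
By \eqref{eq:prior}, Jensen's inequality and $R\ge1$,
\[
\E\ln\frac1{\mu(A_k)\mu(A_{k+1})}\le4d\ln(6R\,2^{K-k})\le4d\ln(6R)\Big(1+\frac{K-k}2\Big).
\]

Let $\Lambda_k=(1+\frac{K-k}2)\Lambda$, and take any integer $0\le l\le\log_2n$. Inside the expectation defining $M_t$, keep only the term indexed by $k$, $l$, $b=\ind[k<K]$, $A=A_k$ and $A'=A_{k+1}$. Taking logarithms and applying Jensen's inequality gives
\[
\E\langle\Delta^k,\xi\rangle\le\frac{\Lambda_k}\lambda+\frac{3\lambda n_k}8,\qquad\lambda=2^{-l}.
\]
If $\Lambda_k\le n_k$, we can choose such an $l$ with $\sqrt{\Lambda_k/n_k}\le\lambda<2\sqrt{\Lambda_k/n_k}$, and the right side is then at most $2\sqrt{n_k\Lambda_k}$. If $\Lambda_k>n_k$, then directly $\E\langle\Delta^k,\xi\rangle\le3n_k\le3\sqrt{n_k\Lambda_k}$. Summing over $k$, with $j=K-k$ and $n_k\le n2^{-j}$, we obtain
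\[
\sum_{\tau\le t}\ind[x_\tau\in G]\,\xi_\tau=\sum_{k\le K}\E\langle\Delta^k,\xi\rangle
\le3\sqrt{n\Lambda}\sum_{j\ge0}2^{-j/2}\sqrt{1+j/2}\le16\sqrt{n\Lambda}.\qedhere
\]
\end{proof}

\end{document}
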